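# Loss Functions, Recodings, and the Symmetries of Predictive Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kolmogorov complexity hardly changes when strings are recoded by a computable injection. This paper studies what recoding does to predictive complexity. We show that if one non-trivial predictive complexity is obtained from another by a computable recoding of linear length and a computable additive correction, up to a sublinear error, then the two games differ only by a shift and an exchange of the outcomes. We also describe all recodings that preserve a given complexity. Unless the game is logarithmic, they must preserve the tree of prefixes, up to a sublinear amount of advice. The proofs rest on a theorem of Stone–Weierstrass type for concave envelopes.

## 1 Introduction

In on-line prediction, the bits of a string are revealed one at a time. Each bit is predicted before it is seen, and a loss function scores the prediction. *Predictive complexity*, introduced in [VW98], measures the cumulative loss that no algorithm can avoid on a given string. For the logarithmic loss it is a variant of Kolmogorov complexity.

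Kalnishkan, Vovk, and Vyugin [KVV04] used the Legendre transformation to recover a game from its complexity. They proved that two games whose complexities differ by $o(n)$ on strings of length $n$ have the same set of superpredictions. Linear inequalities between two complexities were described in [Kal02], and the joint range of asymptotic complexities of languages in [KVV14]. All these results compare different games *on the same data*.

They leave open whether different complexities are one quantity written in different coordinates. Could the square-loss complexity of $x$ be the Kolmogorov complexity of a suitable encoding $f(x)$, perhaps with a computable correction? The method of [KVV04] does not decide this. It evaluates complexities on Bernoulli strings, and $f$ need not take Bernoulli strings to Bernoulli strings.

We answer the question for all binary mixable games and all computable maps $f$ that increase length at most linearly. A non-trivial complexity determines its game even after an unknown recoding, up to a shift and an exchange of 0 and 1 (Theorem 2). We assume neither that the loss function is smooth nor that $f$ is injective.

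We then find the recodings that preserve a given complexity (Theorem 8). There are only three possible answers. After the strings of length $n$ are divided into $2^{o(n)}$ classes, the recoding must act on each class as

- an injection, if the game is logarithmic;
- an embedding of the tree of prefixes, if the game is any other symmetric one;
- an embedding of this tree that keeps the lexicographic order, if the game is asymmetric.

These conditions are also sufficient. Thus a non-logarithmic complexity retains both its loss function and the order in which information arrives.

Particular failures of invariance were known. For a class of bounded losses, Vyugin and V'yugin [VV02] constructed an algorithm that increases predictive complexity substantially with positive probability, and they showed that predictive information is not commutative. It is also classical that Shannon entropy is characterised by the fundamental equation of information, which expresses invariance under changing the order of two questions (see [AD75]). In our problem the map is arbitrary and an error is allowed, so there is no fixed functional equation to solve.

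Instead we consider all pairs of entropy functions that a given recoding matches. They form a linear space closed under taking concave envelopes, and we prove that there are just four possibilities for this space (Appendix B).

## 2 Preliminaries

### 2.1 Games and Predictive Complexity

Let $\mathbb B=\{0,1\}$. We write $|x|$ for the length of $x\in\mathbb B^*$, $\sharp_0x$ and $\sharp_1x$ for its numbers of zeros and ones, and $\Lambda$ for the empty string. The longest common prefix of $x$ and $y$ is $x\wedge y$. Every estimate $o(n)$ is uniform over the strings in $\mathbb B^n$, the subsets of $\mathbb B^n$, and the distributions on $\mathbb B^n$ to which it refers.

A *game* $\mathfrak G$ consists of a prediction space $\Gamma$ and a loss function $\lambda:\mathbb B\times\Gamma\to\mathbb R\cup\{+\infty\}$. A pair $(s_0,s_1)$ is a *superprediction* if $s_0\ge\lambda(0,\gamma)$ and $s_1\ge\lambda(1,\gamma)$ for some $\gamma$. All games are computable and regular in the sense of [KVV04]. In particular, $\Gamma$ is compact, $\lambda$ is continuous, and the finite superpredictions form a non-empty set $S\subseteq\mathbb R^2$ that is dense in the set of all superpredictions.

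A *superloss process* is a function $L$ on $\mathbb B^*$, semicomputable from above, such that $L(\Lambda)=0$ and $(L(x0)-L(x),L(x1)-L(x))$ is always a superprediction. *Predictive complexity* $\mathcal K$ is a superloss process that is least up to an additive constant. A game is *mixable* if, for some $\beta\in(0,1)$, the map $(s_0,s_1)\mapsto(\beta^{s_0},\beta^{s_1})$ takes the set of superpredictions to a convex set.

The logarithmic game and the square-loss game are mixable. We denote their complexities by $\mathcal K^{\log}$ and $\mathcal K^{\rm sq}$. The first differs from plain, prefix, and monotone Kolmogorov complexity by $O(\log|x|)$ (see [VW98,LV97]).

### 2.2 Generalized Entropy

The *generalized entropy* of a game (cf. [GD04]) is
$$H(p)=\inf_{(s_0,s_1)\in S}\big((1-p)s_0+ps_1\big),\qquad p\in[0,1].$$
It is finite, concave, and upper semicontinuous, and hence continuous. We need two known facts. The second is the Legendre duality between $S$ and $H$.

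**Proposition 1 ([VW98,KVV04])** *Let $\mathfrak G$ be mixable.*

*(i) It has predictive complexity $\mathcal K$. For every effective sequence of superloss processes $L_1,L_2,\dots$ there is $c$ such that $\mathcal K(x)\le L_n(x)+c\ln(n+1)$ for all $n$ and $x$.*

*(ii) A point $(s_0,s_1)\in\mathbb R^2$ belongs to $S$ if and only if $(1-p)s_0+ps_1\ge H(p)$ for all $p\in[0,1]$.*

Let $C_0$ be the space of continuous functions on $[0,1]$ that vanish at 0 and 1, with the supremum norm. It contains $h(p)=-p\ln p-(1-p)\ln(1-p)$. The least concave majorant of $\psi\in C_0$ is denoted by $\operatorname{cav}\psi$, and it also belongs to $C_0$. Put $\psi^\dagger(p)=\psi(1-p)$, and call $\psi$ *symmetric* if $\psi^\dagger=\psi$.

The *reduced entropy* of a game is
$$\bar H(p)=H(p)-(1-p)H(0)-pH(1).$$
By Proposition 1, two mixable games have the same reduced entropy exactly when their sets $S$ are shifts of one another. Exchanging the outcomes replaces $S$ by its *mirror image* in the diagonal and replaces $H$ by $H^\dagger$.

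A game is *normalised* if $H=\bar H$ and *trivial* if $\bar H=0$. A non-trivial game is of *logarithmic type* if $\bar H$ is a multiple of $h$, of *symmetric type* if $\bar H$ is any other symmetric function, and of *asymmetric type* otherwise. The square-loss game has $H(p)=p(1-p)$, so it is normalised and of symmetric type.

Let $P$ be a distribution on $\mathbb B^n$. For a string $u$, let $P(u)$ be the probability of the prefix $u$. For $|u|<n$ let $p_u=P(u1)/P(u)$, with $p_u=0$ if $P(u)=0$. For a continuous function $\psi$ on $[0,1]$, put
$$\operatorname{Ent}_\psi(P)=\sum_{|u|<n}P(u)\psi(p_u).\tag{1}$$
This expression is linear in $\psi$, and its absolute value is at most $n\|\psi\|$. If $\psi$ is concave, then each summand is concave in $P$. The number $\operatorname{Ent}_h(P)$ is the Shannon entropy of $P$.

We will use the splitting construction of Aumann and Maschler [AM95], applied at every prefix. Let $Z_u\in[0,1]$, $|u|<n$, be independent random variables with $\mathbf EZ_u=p_u$. Let $P_Z$ be the distribution on $\mathbb B^n$ under which 1 follows $u$ with conditional probability $Z_u$. Independence gives
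$$\mathbf EP_Z=P,\qquad \mathbf E\operatorname{Ent}_\psi(P_Z)=\sum_{|u|<n}P(u)\,\mathbf E\psi(Z_u).\tag{2}$$

### 2.3 Recodings and Tree Embeddings

A *recoding* is a total computable map $f:\mathbb B^*\to\mathbb B^*$ that takes each $\mathbb B^n$ into some $\mathbb B^m$, where $m=m(n)=O(n)$. Appendix C shows that some restriction on the length is necessary. The image of a distribution $P$ under $f$ is denoted by $fP$.

We call $f$ a *tree embedding on* $A\subseteq\mathbb B^n$ if it is injective on $A$ and, for all distinct $x,y,z\in A$,
$$|x\wedge y|>|x\wedge z|\iff|f(x)\wedge f(y)|>|f(x)\wedge f(z)|.$$
The embedding is *ordered* if it also preserves the lexicographic order on $A$. In the literature on comparing trees, such a set $A$ is said to span a common pruned tree, or an agreement subtree (cf. [FG85]).

A tree embedding matches the branching points $x\wedge y$ of $A$ with the branching points $f(x)\wedge f(y)$ of $f(A)$, and it matches the two branches at each of them. For $\psi\in C_0$, only branching points contribute to (1). Hence $\operatorname{Ent}_\psi(fP)=\operatorname{Ent}_\psi(P)$ for all $P$ concentrated on $A$ and all symmetric $\psi\in C_0$. If the embedding is ordered, this holds for all $\psi\in C_0$.

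## 3 Recovering the Game after a Recoding

**Theorem 2** *Let $\mathfrak G_1$ and $\mathfrak G_2$ be mixable games with sets of finite superpredictions $S_1,S_2$ and complexities $\mathcal K^1,\mathcal K^2$, and let $\mathfrak G_1$ be non-trivial. Suppose that*
$$\mathcal K^1(x)=\mathcal K^2(f(x))+g(x)+o(|x|)\tag{3}$$
*for a recoding $f$ and a computable function $g:\mathbb B^*\to\mathbb R$. Then $S_2$ is a shift of $S_1$ or of its mirror image.*

Neither ambiguity can be removed. A computable shift adds a term $a\sharp_0x+b\sharp_1x$ to the complexity, and the mirror image corresponds to negating all bits.

The proof uses three auxiliary statements. The first replaces complexities by the entropies $H_1,H_2$ of the two games.

**Lemma 3** *For mixable games, a recoding $f$, and a computable $g$, relation (3) holds if and only if*
$$\operatorname{Ent}_{H_1}(P)=\operatorname{Ent}_{H_2}(fP)+\mathbf E_Pg+o(n)\tag{4}$$
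*uniformly over all distributions $P$ on $\mathbb B^n$.*

The proof is given in Appendix A.

Now collect all pairs of functions that $f$ matches:
$$W(f)=\Big\{(\psi_1,\psi_2)\in C_0\times C_0\ \Big|\ \sup_P\big|\operatorname{Ent}_{\psi_1}(P)-\operatorname{Ent}_{\psi_2}(fP)\big|=o(n)\Big\}.$$
The operation $\operatorname{cav}$ acts on pairs componentwise.

**Lemma 4** *The set $W(f)$ is a closed linear space, and it is closed under $\operatorname{cav}$. Suppose that it contains a pair with $\psi_1\ne0$. Then every string has at most $e^{o(n)}$ preimages in $\mathbb B^n$, the pair $(h,h)$ belongs to $W(f)$, and no pair in $W(f)$ has exactly one zero component.*

**PROOF.** Linearity is clear, and closedness follows from $m=O(n)$. We claim that
$$\operatorname{Ent}_{\operatorname{cav}\psi}(P)=\max\sum_jw_j\operatorname{Ent}_\psi(P_j),$$
where the maximum is over all finite convex decompositions $P=\sum_jw_jP_j$. Concavity gives the inequality $\ge$. For equality, use (2) with variables $Z_u$ that take at most two values and satisfy $\mathbf E\psi(Z_u)=\operatorname{cav}\psi(p_u)$.

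Every decomposition of $P$ gives a decomposition of $fP$. Every decomposition $fP=\sum_jw_jQ_j$ with positive weights arises in this way: on the support of $P$, put $P_j(x)=P(x)Q_j(f(x))/(fP)(f(x))$. The claim therefore shows that $W(f)$ is closed under $\operatorname{cav}$.

If $\psi\in C_0$ is not zero, then one of $\operatorname{cav}\psi$ and $\operatorname{cav}(-\psi)$ is positive on $(0,1)$. Call this function $\varphi$. For every $\varepsilon>0$ there is $c$ with $h\le c\varphi+\varepsilon$. So, for distributions on strings of length $O(n)$, the estimate $\operatorname{Ent}_\varphi=o(n)$ implies $\operatorname{Ent}_h=o(n)$.

Apply this to the given pair and to the uniform distribution $P$ on a largest set $f^{-1}(y)\cap\mathbb B^n$. Since $fP$ is a point mass, its entropy vanishes for every function in $C_0$. Thus $\ln|f^{-1}(y)\cap\mathbb B^n|=o(n)$. This logarithm bounds the loss of Shannon entropy under $f$ for every distribution, so $(h,h)\in W(f)$.

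Finally, the uniform distribution on $\mathbb B^n$ and its image both have Shannon entropy $n\ln2-o(n)$. A pair with exactly one zero component would force one of these entropies to be $o(n)$. □

The third statement involves neither strings nor computability.

**Proposition 5** *Let $W$ be a closed linear subspace of $C_0\times C_0$ that contains $(h,h)$, is closed under $\operatorname{cav}$, and contains no pair with exactly one zero component. Then $W$ is one of the following four spaces:*

*(a) $\{(ch,ch)\mid c\in\mathbb R\}$;*

*(b) $\{(\psi,\psi)\mid\psi\in C_0,\ \psi=\psi^\dagger\}$;*

*(c) $\{(\psi,\psi)\mid\psi\in C_0\}$;*

*(d) $\{(\psi,\psi^\dagger)\mid\psi\in C_0\}$.*

The proof is given in Appendix B.

**PROOF of Theorem 2.** Put $\ell_i(x)=H_i(0)\sharp_0x+H_i(1)\sharp_1x$, so that
$$\operatorname{Ent}_{H_i}(P)=\operatorname{Ent}_{\bar H_i}(P)+\mathbf E_P\ell_i .$$
Lemma 3 gives (4). For point masses, (4) reads
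$$g(x)=\ell_1(x)-\ell_2(f(x))+o(|x|).\tag{5}$$
Substituting this back into (4) gives $(\bar H_1,\bar H_2)\in W(f)$. Since $\bar H_1\neq0$, Lemma 4 and Proposition 5 apply. In each of the four cases, $\bar H_2$ equals $\bar H_1$ or $\bar H_1^\dagger$. □

If $f$ only renames the strings of each length and there is no correction, the shift disappears.

**Corollary 6** *In Theorem 2, suppose that $g=0$ and that $f$ permutes each $\mathbb B^n$. Then $S_2$ equals $S_1$ or its mirror image.*

**PROOF.** Exchanging 0 and 1 in $\mathfrak G_2$ and in the values of $f$ if necessary, we may exclude case (d). Then $\bar H_1=\bar H_2$. Comparing the maxima and the minima of $\ell_1$ and $\ell_2$ by means of (5) gives $\{H_1(0),H_1(1)\}=\{H_2(0),H_2(1)\}$.

If $H_1(0)=H_2(0)$, then $H_1=H_2$. Otherwise the two endpoint values are distinct and exchanged, and (5) gives $\sharp_1f(x)=\sharp_0x+o(|x|)$. If $\bar H_1$ is symmetric, then $H_2=H_1^\dagger$.

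In the remaining case $W(f)$ is the space (c). Choose $\psi\in C_0$ with $\psi(p)\le p$ and $\psi(2/3)=2/3$. For the Bernoulli distribution $P$ with parameter $2/3$ we get
$$2n/3=\operatorname{Ent}_\psi(fP)+o(n)\le\mathbf E_P\,\sharp_1f(x)+o(n)=n/3+o(n),$$
which is impossible. □

**Corollary 7** *Let $K$ be plain, prefix, or monotone Kolmogorov complexity. Let $\mathcal K$ be the complexity of a mixable game of symmetric or asymmetric type. There are no recoding $f$, computable $g$, and rational $a>0$ such that*
$$\mathcal K(x)=aK(f(x))+g(x)+o(|x|)\qquad\text{or}\qquad aK(x)=\mathcal K(f(x))+g(x)+o(|x|).$$

**PROOF.** Up to a logarithmic term, $aK$ is the complexity of a game of logarithmic type. Apply Theorem 2. □

## 4 Recodings That Preserve Complexity

We say that $f$ *preserves* $\mathcal K$ if $\mathcal K(f(x))=\mathcal K(x)+o(|x|)$. In this section games are normalised, which removes the terms $\ell_i$ from the question.

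**Theorem 8** *Let $\mathfrak G$ be a normalised non-trivial mixable game with complexity $\mathcal K$. A recoding $f$ preserves $\mathcal K$ if and only if each $\mathbb B^n$ can be partitioned into $2^{o(n)}$ classes so that on every class $f$ is*

*(i) an injection, if $\mathfrak G$ is of logarithmic type;*

*(ii) a tree embedding, if $\mathfrak G$ is of symmetric type;*

*(iii) an ordered tree embedding, if $\mathfrak G$ is of asymmetric type.*

The partition need not be computable. It cannot be omitted, because $f$ may, for example, scramble the last $\lfloor\sqrt n\rfloor$ bits arbitrarily.

**PROOF.** By Lemma 3, $f$ preserves $\mathcal K$ exactly when $(H,H)\in W(f)$.

Suppose that there is a partition into $N=2^{o(n)}$ classes as stated. Conditioning $P$ on the classes gives a decomposition $P=\sum_jw_jP_j$ with $\operatorname{Ent}_H(fP_j)=\operatorname{Ent}_H(P_j)$ (see Subsection 2.3 for (ii) and (iii)). If $\psi\in C_0$ is a polynomial, then both functions $ch\pm\psi$ are concave for some $c$. Hence
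$$\Big|\operatorname{Ent}_\psi(P)-\sum_jw_j\operatorname{Ent}_\psi(P_j)\Big|\le c\Big(\operatorname{Ent}_h(P)-\sum_jw_j\operatorname{Ent}_h(P_j)\Big)\le c\ln N.$$
Approximating $H$ uniformly by such polynomials, we get $\operatorname{Ent}_H(P)=\sum_jw_j\operatorname{Ent}_H(P_j)+o(n)$. The same holds for $fP$, so $(H,H)\in W(f)$.

Conversely, let $(H,H)\in W(f)$. Case (i) follows from the bound on preimages in Lemma 4. By Proposition 5, in case (ii) $W(f)$ contains the space (b), and in case (iii) it equals the space (c). We need the following lemma.

**Lemma 9** *Suppose that $W(f)$ contains the space (b). For every $\varepsilon>0$ and all sufficiently large $n$, every non-empty $A\subseteq\mathbb B^n$ has a subset of at least $e^{-\varepsilon n}|A|$ elements on which $f$ is a tree embedding. If $W(f)$ is the space (c), the embedding can be taken to be ordered.*

**PROOF of Lemma 9.** We call the two assertions the unordered case and the ordered case. By Lemma 4, at the cost of a factor $e^{o(n)}$ we may assume that $f$ is injective on $A$. Let $P$ be uniform on $A$.

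The plan is to vary the conditional probabilities of $P$ one at a time and to see which conditional probabilities of $fP$ respond. Fix a small $\delta>0$ and put $\eta=\delta^2$. Constants in $O(\cdot)$ depend only on $\sup_nm(n)/n$, while terms $o(n)$ may depend on $\delta$.

*A random perturbation.* Put
$$I_1=[\eta,2\eta],\qquad I_2=[\tfrac12-\eta,\tfrac12+\eta],\qquad I_3=[1-2\eta,1-\eta],$$
$$U_1=[0,3\eta),\qquad U_2=(\tfrac12-2\eta,\tfrac12+2\eta),\qquad U_3=(1-3\eta,1].$$
In the unordered case, replace both $U_1$ and $U_3$ by their union. Choose continuous functions $\kappa_i:[0,1]\to[0,1]$ equal to 0 on $I_i$ and to 1 outside $U_i$. In the unordered case choose them symmetric. Let $\psi_i\in C_0$ solve $\psi_i''=\kappa_ih''$ on $(0,1)$. Then $(\psi_i,\psi_i)\in W(f)$, and $\psi_i$ is affine on $I_i$.

Call a prefix $u$ *active* if $p_u\in[\delta,1-\delta]$. For inactive $u$ put $Z_u=p_u$. Draw $\theta$ uniformly from $[0,1]^3$. Given $\theta$, choose the $Z_u$ for active $u$ independently as follows.

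- With probability $1-\delta$, put $Z_u=(p_u-\delta/2)/(1-\delta)$. This number lies in $[\delta/2,1-\delta/2]$ and is within $\delta$ of $p_u$.
- With probability $\delta$, choose $i\in\{1,2,3\}$ uniformly. Let $Z_u$ be the midpoint of $I_i$ with probability $1-\theta_i$, and each endpoint of $I_i$ with probability $\theta_i/2$.

Then $\mathbf E(Z_u\mid\theta)=p_u$, and $P_Z$ has support $A$. From (2) and the modulus of continuity of $h$,
$$\mathbf E\operatorname{Ent}_h(P_Z)\ge\ln|A|-(h(\delta)+\delta)n.\tag{6}$$

*Varying one probability.* For an active $u$, let $P_{u,z}$ be obtained from $P_Z$ by replacing $Z_u$ with $z\in[0,1]$. This distribution is concentrated on $A$ and is affine in $z$. For a string $v$ with $|v|<m$, put
$$\alpha_b(z)=(fP_{u,z})(vb),\qquad\alpha=\alpha_0+\alpha_1,\qquad q=\alpha_1/\alpha,$$
$$\Delta=\alpha_0(0)\alpha_1(1)-\alpha_0(1)\alpha_1(0).$$
The functions $\alpha_0,\alpha_1$ are affine and non-negative, and $v$ contributes $\alpha\psi(q)$ to $\operatorname{Ent}_\psi(fP_{u,z})$. If $\Delta=0$, this contribution is affine in $z$. From now on we consider only pairs $(u,v)$ with $\Delta\ne0$.

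For these pairs $q'=\Delta/\alpha^2$ on $(0,1)$, so $q$ is monotone. If $\psi''=\kappa h''$, then
$$\big(\alpha\psi(q)\big)''=\alpha\psi''(q)(q')^2=-\kappa(q)\,\frac{\Delta^2}{\alpha_0\alpha_1\alpha}.\tag{7}$$
Let $w_{uv}$ be the value of $\Delta^2/(4\alpha_0\alpha_1\alpha)$ at $z=1/2$. A non-negative affine function on $[0,1]$ is at most twice its value at $1/2$. Therefore the fraction in (7) is at least $w_{uv}/2$ throughout $(0,1)$.

By injectivity, $\operatorname{Ent}_h(fP_{u,z})=\operatorname{Ent}_h(P_{u,z})$. The right-hand side is $P_Z(u)h(z)$ plus an affine function of $z$. Differentiating twice at $1/2$ gives
$$\sum_vw_{uv}=P_Z(u).\tag{8}$$

*Three tests.* Say that $(u,v)$ *fails test $i$* if $q(I_i)\cap U_i=\varnothing$. Let $T_i$ be the sum of $w_{uv}$ over the pairs that fail test $i$. We show that
$$\mathbf ET_i=o(n).\tag{9}$$

Put $\Phi_i(\theta)=\mathbf E(\operatorname{Ent}_{\psi_i}(fP_Z)\mid\theta)$, which is a polynomial in $\theta$. It is within $o(n)$ of $\mathbf E(\operatorname{Ent}_{\psi_i}(P_Z)\mid\theta)$. By (2), the latter does not depend on $\theta_i$, because $\psi_i$ is affine on $I_i$.

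Write $I_i=[a,a']$ and $\Psi_u(z)=\operatorname{Ent}_{\psi_i}(fP_{u,z})$. Differentiating the product distribution of $Z$ one factor at a time, as in the Margulis–Russo formula (cf. [Rus81]), we get
$$-\frac{\partial\Phi_i}{\partial\theta_i}=\frac\delta3\sum_{u\text{ active}}\mathbf E\left(\Psi_u\Big(\frac{a+a'}2\Big)-\frac{\Psi_u(a)+\Psi_u(a')}2\ \Big|\ \theta\right)\ge\frac{\delta\eta^2}{48}\,\mathbf E(T_i\mid\theta).$$
For the inequality, note that $a'-a\ge\eta$ and that, by (7), $-\Psi_u''$ on $I_i$ is at least half the sum of $w_{uv}$ over those $v$ for which $(u,v)$ fails test $i$. The integral of the left-hand side over the cube is $o(n)$. This proves (9).

*Pairs that pass.* Suppose that $(u,v)$ passes all three tests, so there are $z_i\in I_i$ with $q(z_i)\in U_i$. Since $q$ is monotone, $q(z_1)$ and $q(z_3)$ lie near opposite ends of $[0,1]$. Put $\sigma=0$ if $q$ increases and $\sigma=1$ otherwise. In the ordered case we always have $\sigma=0$.

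Let $r=\alpha(1/2)$. The values and slopes of $\alpha_0,\alpha_1$ are at most $2r$ in absolute value. The three tests thus give, in turn,
$$\alpha_{1-\sigma}(0)=O(\eta)r,\qquad\alpha_0(\tfrac12)-\alpha_1(\tfrac12)=O(\eta)r,\qquad\alpha_\sigma(1)=O(\eta)r.$$
Consequently, for all $z\in[0,1]$,
$$\alpha_\sigma(z)=(1-z+O(\eta))r,\qquad\alpha_{1-\sigma}(z)=(z+O(\eta))r,\qquad w_{uv}=(1+O(\eta))r.\tag{10}$$

Say that $v$ is *matched to* $u$ if $(u,v)$ passes all three tests and $Z_u\in[\delta/2,1-\delta/2]$. Say that $x\in A$ *agrees* with this match if, for some bit $b$, the string $x$ begins with $ub$ and $f(x)$ begins with $v(b\oplus\sigma)$.

If $x$ does not begin with $ub$, then $P_Z(x)\le P_{u,1-b}(x)$. So the strings that do not agree and whose image begins with $v(b\oplus\sigma)$ have $P_Z$-probability at most $\alpha_{b\oplus\sigma}(1-b)=O(\eta)r$. By (10), each of $v0$ and $v1$ has $fP_Z$-probability at least $(\delta/2-O(\eta))r$. Thus, given that $f(x)$ begins with a specified one of $v0$ and $v1$, the probability of disagreement is $O(\delta)$. This is less than $1/2$ for small $\delta$.

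It follows that $v$ is matched to at most one prefix. Indeed, suppose it is matched to $u$ and to $u'$. Then there are strings $x,y$ that agree with both matches and whose images begin with $v0$ and $v1$. Hence $u=x\wedge y=u'$.

*Matched prefixes carry almost all the entropy.* By (10), a string $v$ matched to $u$ contributes $w_{uv}(h(Z_u)+O(\delta))$ to $\operatorname{Ent}_h(fP_Z)$. By (8), the matched strings together contribute at least
$${\sum_u}'P_Z(u)h(Z_u)-T_1-T_2-T_3-O(\delta)n,$$
where the sum is over active $u$ with $Z_u\in[\delta/2,1-\delta/2]$. The same sum over all $u$ is $\operatorname{Ent}_h(P_Z)=\operatorname{Ent}_h(fP_Z)$. The omitted terms have total expectation at most $(h(\delta)+\delta)n$. Write $q_v$ for the conditional probabilities of $fP_Z$. Using (9), we obtain
$$\mathbf E\sum_{v\text{ unmatched}}(fP_Z)(v)\,h(q_v)\le O(h(\delta))n+o(n).\tag{11}$$

*A colouring.* Given $Z$, assign to each $x\in A$ a colour in $\{*,0,1\}^m$. To define its $t$-th letter, let $v$ consist of the first $t-1$ bits of $f(x)$. The letter is $*$ in two situations:

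- $v$ is matched, and $x$ agrees with the match;
- $v$ is unmatched, and the $t$-th bit of $f(x)$ is the more probable bit after $v$ under $fP_Z$, with ties resolved in favour of 0.

Otherwise the letter is the $t$-th bit of $f(x)$.

Take distinct $x,y$ of the same colour, and let $v=f(x)\wedge f(y)$. The bits that follow $v$ in $f(x)$ and $f(y)$ differ. So the corresponding letter of the colour is $*$, the string $v$ is matched to some $u$, and both $x$ and $y$ agree with the match. Therefore $x\wedge y=u$. Within a colour class, then, $f(x)\wedge f(y)$ determines $x\wedge y$.

For three distinct binary strings of equal length, two of the three pairwise longest common prefixes coincide and the third is longer. We have just seen that a coincidence among the images forces the same coincidence among the originals. Hence $f$ is a tree embedding on every colour class. In the ordered case $\sigma=0$, so the embedding is ordered.

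It remains to find a large class. Given $Z$, draw $X$ from $P_Z$. By the bound on disagreement, by (11), and by the inequality $\min(q,1-q)\le h(q)$, the expected number of letters other than $*$ in the colour of $X$ is at most $O(h(\delta))n+o(n)$. Lemma 4 gives $m\ge n-o(n)$, so their expected proportion $\rho$ is at most $O(h(\delta))+o(1)$.

By subadditivity and concavity, the Shannon entropy of the colour is at most $m(h(\rho)+\rho\ln2)$. By (6), the conditional Shannon entropy of $X$, given $Z$ and the colour, is at least
$$\ln|A|-(h(\delta)+\delta)n-m(h(\rho)+\rho\ln2).$$
For small enough $\delta$ and all large $n$, this exceeds $\ln|A|-\varepsilon n$. So for some value of $Z$, some colour class has at least $e^{-\varepsilon n}|A|$ elements. □

We return to the theorem. Start with $A=\mathbb B^n$ and repeatedly remove a subset given by Lemma 9. After $k$ steps at most $2^n(1-e^{-\varepsilon n})^k$ strings remain, so $\lceil ne^{\varepsilon n}\rceil$ steps suffice. Since $\varepsilon$ is arbitrary, the least possible number of classes is $2^{o(n)}$. □

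The conditions in Theorem 8 depend only on the type of the game, and each implies the preceding one. This gives the next statement.

**Corollary 10** *Consider normalised non-trivial mixable games. A recoding that preserves the complexity of one game of symmetric type, such as $\mathcal K^{\rm sq}$, preserves the complexities of all games of symmetric or logarithmic type. A recoding that preserves the complexity of one game of asymmetric type preserves the complexities of all these games.*

For rearrangements of positions the criterion has a simple form. This special case could also be derived from Lemma 3 and the classical characterisation of $h$ in [AD75].

**Corollary 11** *Let $\mathcal K$ be the complexity of a normalised mixable game of symmetric or asymmetric type. Let $\pi_n$ be a computable sequence of permutations of $\{1,\dots,n\}$. The recoding $f(x)=x_{\pi_n(1)}\dots x_{\pi_n(n)}$ preserves $\mathcal K$ if and only if $\pi_n$ has an increasing subsequence of length $n-o(n)$. In particular, reversal of strings does not preserve $\mathcal K$.*

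**PROOF.** If there is such a subsequence, partition $\mathbb B^n$ according to the bits outside it. On each class $f$ is an ordered tree embedding.

Conversely, take a maximal family of disjoint pairs of positions whose order is reversed by $f$. If there are $k$ pairs, the other $n-2k$ positions form an increasing subsequence. Let $P$ put zeros in those positions and give the pairs, independently, the values $10,01,00$ with probabilities $\frac12,\frac14,\frac14$. For $\psi(p)=p(1-p)$ we have $\operatorname{Ent}_\psi(P)=18k/48$ and $\operatorname{Ent}_\psi(fP)=17k/48$. If $f$ preserves $\mathcal K$, then $(\psi,\psi)\in W(f)$ by Corollary 10 and Lemma 3. Hence $k=o(n)$. □

## Appendix A: From Strings to Distributions and Back

**PROOF (of Lemma 3).** We begin with two estimates for a single mixable game. They extend the computation made for Bernoulli distributions in [KVV04].

The increments of $\mathcal K$ are superpredictions, so every distribution $P$ on strings of a fixed length satisfies
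$$\mathbf E_P\mathcal K\ge\operatorname{Ent}_H(P).\tag{12}$$

If $P_n$ is a computable sequence of rational distributions on $\mathbb B^{m(n)}$, where $m(n)=O(n)$, then
$$\mathbf E_{P_n}\mathcal K=\operatorname{Ent}_H(P_n)+o(n).\tag{13}$$
To see this, fix $\varepsilon>0$. By compactness, there is a finite set of rational points of $S$ such that, for every $p$, one of them has $(1-p)s_0+ps_1\le H(p)+\varepsilon$. At each prefix $u$ with $|u|<m(n)$, let $L_n$ use the point that is best for the conditional probability of $P_n$ at $u$. On longer strings let it use a fixed point. Proposition 1(i) now gives $\mathbf E_{P_n}\mathcal K\le\operatorname{Ent}_H(P_n)+\varepsilon m(n)+O(\ln n)$. Together with (12), this proves (13).

*From (3) to (4).* Fix $\varepsilon>0$ and polynomials $R_i$ with rational coefficients such that $\|R_i-H_i\|\le\varepsilon$. The function
$$P\mapsto\big|\operatorname{Ent}_{R_1}(P)-\operatorname{Ent}_{R_2}(fP)-\mathbf E_Pg\big|$$
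is computable and has a computable Lipschitz constant, uniformly in $n$. So we can compute a rational $P_n$ at which it is within 1 of its maximum. Take expectations in (3) and apply (13) to $P_n$ and $fP_n$. This shows that the maximum is at most $\varepsilon(n+m)+o(n)$. The error in (4) is therefore at most $2\varepsilon(n+m)+o(n)$, and $\varepsilon$ is arbitrary.

*From (4) to (3).* We first prove the following claim for a mixable game. Let $A_n\subseteq\mathbb B^{m(n)}$, with $m(n)=O(n)$, be a computable sequence of non-empty sets. Let $c_n:A_n\to\mathbb R$ be semicomputable from above, uniformly in $n$. If $\mathbf E_Pc_n\ge\operatorname{Ent}_H(P)-o(n)$ for all $P$ on $A_n$, then $\mathcal K\le c_n+o(n)$ on $A_n$.

Fix a rational $\varepsilon>0$ and a polynomial $R$ with rational coefficients such that $H<R\le H+\varepsilon$. Choose a rational $s$ such that $(R(0),s)$, $(s,R(1))$, and $(s,s)$ belong to $S$. On the tree of prefixes of $A_n$, define $V$ by backward induction. Put $V=c_n$ on $A_n$. If both $u0$ and $u1$ are in the tree, put
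$$V(u)=\min_{p\in[0,1]}\big((1-p)V(u0)+pV(u1)-R(p)\big).$$
If only $ub$ is in the tree, put $V(u)=V(ub)-R(b)$. For every string $ub$ outside the tree, put $V(ub)=V(u)+s$.

The function $V$ is semicomputable from above, uniformly in $n$. By Proposition 1(ii) and the choice of $s$, its increments are superpredictions. Following the minimising probabilities gives a distribution $P$ on $A_n$ with
$$V(\Lambda)=\mathbf E_Pc_n-\operatorname{Ent}_R(P)\ge-\varepsilon(m+n),$$
where the inequality holds for large $n$. For these $n$, the function equal to 0 at $\Lambda$ and to $V+\varepsilon(m+n)$ elsewhere is a superloss process. Proposition 1(i) proves the claim.

Now assume (4). Apply the claim to $\mathfrak G_1$ with $A_n=\mathbb B^n$ and $c_n(x)=\mathcal K^2(f(x))+g(x)$. Its hypothesis follows from (12) and (4). This gives one inequality in (3).

For the other, apply the claim to $\mathfrak G_2$ with $A_n=f(\mathbb B^n)$ and
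$$c_n(y)=\min\{\mathcal K^1(x)-g(x)\mid x\in\mathbb B^n,\ f(x)=y\}.$$
Every distribution on $A_n$ has the form $fP$ with $P$ concentrated on minimising strings. So the hypothesis again follows from (12) and (4). □

## Appendix B: Spaces Closed under Concave Envelopes

**PROOF (of Proposition 5).** Regard a pair as one function on the disjoint union $J$ of two copies of $(0,1)$, and write $h$ for $(h,h)$. Concavity and envelopes refer to each copy separately. Assume that $W$ is not the space (a).

For a closed set $F\subseteq J$, let $\varphi_F$ be the least concave function that vanishes at the endpoints and majorises $\varphi$ on $F$. On each copy, its graph is the upper boundary of the convex hull of the graph of $\varphi$ over $F\cup\{0,1\}$. It is continuous. It is affine on every open interval that contains no point of $F$ at which $\varphi_F=\varphi$.

For $a\in J$, let $F_a$ be the intersection of the zero sets of all non-negative functions in $W$ that vanish at $a$. Countably many of these functions have the same common zeros. A convergent positive combination of them is a single function $\beta\ge0$ in $W$ whose zero set is $F=F_a$.

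We claim that $\varphi_F\in W$ for every $\varphi\in W$. The functions $\operatorname{cav}(\varphi-N\beta)\in W$ decrease as $N\to\infty$, and they majorise $\varphi_F$. If an affine function strictly majorises $\varphi$ on $F\cup\{0,1\}$ in one copy, then by compactness it majorises $\varphi-N\beta$ there for large $N$. So the limit is $\varphi_F$, and the convergence is uniform by Dini's theorem.

*Step 1: for every $\varphi\in W$, the ratio $\varphi/h$ is constant on $F=F_a$.*

Subtracting a multiple of $h$, we may assume that $\varphi(a)=0$. It suffices to show that $\chi=\varphi_F$ is zero. That gives $\varphi\le0$ on $F$, and the same argument applies to $-\varphi$.

The function $\chi$ is affine near $a$. Indeed, on the copy containing $a$, either $\chi$ is zero or $\chi(a)>0=\varphi(a)$.

Suppose that $\chi\ne0$. The set of $s\ge0$ for which $h-s\chi$ is concave is a closed interval $[0,s_0]$. It is bounded because concave functions in $C_0$ are non-negative. On the copy containing $a$, let $e_s$ be the tangent to $h-s\chi$ at $a$ minus the function $h-s\chi$ itself. On a small neighbourhood of $a$, the function $e_s$ does not depend on $s$ and is positive except at $a$. Since $e_{s_0}$ is convex, it is bounded away from zero outside this neighbourhood. Hence $e_s\ge0$ for some $s>s_0$.

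For this $s$, the non-negative function
$$d=\operatorname{cav}(h-s\chi)-(h-s\chi)\in W$$
vanishes at $a$, and therefore on $F$. So any component of $\{d>0\}$ is an interval disjoint from $F$. On it both $\chi$ and the envelope are affine, so $d$ is convex there. But $d$ vanishes at both ends of the component, which is a contradiction. Thus $d=0$ and $h-s\chi$ is concave, contrary to $s>s_0$. This completes Step 1.

By Step 1 and the definition of $F_a$, the set $F_a$ consists of exactly those $b$ for which $\varphi(b)/h(b)=\varphi(a)/h(a)$ for all $\varphi\in W$. These sets therefore partition $J$, and we call them *classes*.

No class contains a whole copy of $(0,1)$. Otherwise every $\varphi\in W$ would equal some $ch$ on that copy. Then $\varphi-ch$ would have a zero component and hence be zero, so $W$ would be the space (a).

*Step 2: every class $F$ is discrete.*

Some point $b\in F$ is an endpoint of a complementary interval of $F$. On that interval $h_F$ is a chord of $h$. Also $h_F\le h$ everywhere, with equality on $F$. So $h_F$ has a corner at $b$. For $0<s<1$, put
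$$d_s=\operatorname{cav}(h-sh_F)-(h-sh_F)\in W.$$
The function $h-sh_F$ has a convex corner at $b$, so $d_s(b)>0$. By Step 1, $d_s=c(s)h$ on all of $F$, where $c(s)>0$.

On each component of the open set $\{d_s>0\}$, the envelope is affine, and at the points of $F$ it equals $(1-s+c(s))h$. Since $h$ is strictly concave, a component contains at most two points of $F$. The components cover $F$, so $F$ is discrete.

*Step 3: every class lies in the two copies of a set $\{a,1-a\}$.*

Fix any $b\in F$. Near $b$, the function $h_F$ consists of two affine pieces, and its slope drops at $b$ by some $\mu_b>0$. Let $(l,r)$ be the component of $\{d_s>0\}$ containing $b$. On this interval the envelope is affine and lies between $(1-s)h$ and $h$. Hence $(l,r)$ shrinks to $b$ as $s\to0$.

For small $s$, the only corner of $h-sh_F$ in $[l,r]$ is $b$, and the affine piece of the envelope is tangent to $h-sh_F$ at $l$ and $r$. On $(l,b)$ and $(b,r)$ we have $d_s''(p)=1/(p(1-p))$. Write
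$$D(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}.$$
It follows that $d_s(p)=D(p\|l)$ on $[l,b]$ and $d_s(p)=D(p\|r)$ on $[b,r]$.

The slope of $d_s$ drops at $b$ by $M=s\mu_b$. Therefore the affine function $D(p\|l)-D(p\|r)$ equals $M(p-b)$. Evaluating it at 1 and 0 gives $r=le^{(1-b)M}$ and $1-r=(1-l)e^{-bM}$, so
$$l=\frac{e^{bM}-1}{e^M-1}.$$
Put
$$\Xi(z)=\ln\frac{\sinh(z/2)}{z/2}=\sum_{j\ge1}\ln\Big(1+\frac{z^2}{4\pi^2j^2}\Big).$$
Using $e^z-1=ze^{z/2+\Xi(z)}$, we obtain
$$\ln\frac bl=\frac{(1-b)M}2+\Xi(M)-\Xi(bM),\qquad\ln\frac{1-b}{1-l}=-\frac{bM}2+\Xi(M)-\Xi((1-b)M).$$
Hence, for all small $s$,
$$d_s(b)=\Xi(s\mu_b)-b\,\Xi(sb\mu_b)-(1-b)\,\Xi(s(1-b)\mu_b).\tag{14}$$

By Step 1, $d_s(b)/h(b)$ is the same for all $b\in F$. The series defining $\Xi$ shows that its Taylor coefficient at $z^{2k}$ is non-zero for every $k\ge1$. Comparing coefficients in (14), we see that for each $k\ge1$ the number
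$$\frac{\mu_b^{2k}\big(1-b^{2k+1}-(1-b)^{2k+1}\big)}{h(b)}$$
is the same for all $b\in F$. Taking roots of order $2k$ and letting $k\to\infty$ shows that $\mu_b$ is constant on $F$. Cancelling it and letting $k\to\infty$ again shows that $h(b)$ is constant on $F$. This completes Step 3.

*Step 4: identifying $W$.*

Let $\tau_b(p)=\min\big(p(1-b),\,b(1-p)\big)$. This is the piecewise linear function in $C_0$ whose only corner is at $b$, where its slope drops by 1. The functions $\tau_b$ span a dense subspace of $C_0$. The functions $\tau_b+\tau_{1-b}$ span a dense subspace of its symmetric part.

Since $\mu_b$ is constant on a class $F$, the function $h_F\in W$ is a positive multiple of $\sum_{b\in F}\tau_b$, where each summand is placed on the copy containing $b$. So this sum belongs to $W$. By the last hypothesis of the proposition, every class meets both copies.

The two copies of $1/2$ therefore form a class. For $a\ne1/2$ there are three possibilities for the four copies of $a$ and $1-a$:

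- they form one class;
- they form two *parallel* classes, each consisting of the two copies of one number;
- they form two *crossed* classes, each joining a number in one copy to its reflection in the other.

Suppose that the first possibility holds for all $a\ne1/2$. By Step 1, $W$ is contained in the space (b). It contains $(\tau_a+\tau_{1-a},\tau_a+\tau_{1-a})$ for every $a$, so it equals (b).

Suppose that the classes are parallel for some $a\ne1/2$. We may take $a<1/2$, and then $(\tau_a,\tau_a)\in W$. For every $b<1/2$ we have $\tau_a(b)>ab=\tau_a(1-b)$. By Step 1, all classes are then parallel, so $W$ is contained in the space (c). It contains every $(\tau_b,\tau_b)$, so it equals (c).

Finally, if some classes are crossed, reflect the second copy and apply the preceding argument. This gives the space (d). □

## Appendix C: A Note on Long Recodings

Theorem 2 fails if $f$ may increase length exponentially. Consider the game with $\Gamma=[0,1]$ whose loss is the sum of the logarithmic loss and the square loss. This loss is smooth and proper, and $(1-\gamma)\,\partial\lambda(0,\gamma)/\partial\gamma$ is bounded, which for such losses is the criterion of mixability (see [Vov15]). Let $\mathcal K$ be its complexity.

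The entropy of this game is the sum of the two entropies, so the game is of symmetric type. By Proposition 1(ii), $\mathcal K$ is a superloss process for the logarithmic game, and $\mathcal K^{\log}+\mathcal K^{\rm sq}$ is a superloss process for the new game. Always predicting 0 shows that $\mathcal K^{\rm sq}(y)\le\sharp_1y+O(1)$. Therefore
$$\mathcal K^{\log}(y)-O(1)\le\mathcal K(y)\le\mathcal K^{\log}(y)+\sharp_1y+O(1).$$

For $x\in\mathbb B^n$, let $f(x)$ be the string of length $2^n$ with a single 1, placed at the position given by the lexicographic rank of $x$. The length of $f(x)$ has prefix complexity $O(\log n)$. So $\mathcal K^{\log}(f(x))$ is within $O(\log n)$ of the prefix complexity of $f(x)$, which equals that of $x$ up to a constant (see [LV97]). Hence
$$\mathcal K^{\log}(x)=\mathcal K(f(x))+O(\log|x|),$$
although the two games are of different types.
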